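# Network Compression with Decoder Memory: A Short Proof of the Redundancy Bound for Correlated Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*—A relay that has stored traffic from one server can use it to decode packets from a statistically similar server. Beirami and Fekri stated a bound on the average minimax redundancy of almost lossless coding in this setting. We give a short, complete proof, with the stated constants and for every error probability $p_e$. We assume a fixed, nondegenerate correlation between the source parameters. The source family is either that of all memoryless sources, or has a bounded parameter set and letter probabilities that are Lipschitz and bounded away from zero. The proof combines a lossless code with the discarding of a few sequences. We then let the covariance shrink or vanish. For the second kind of family, under further regularity conditions, the bound holds for sequences of length $n$ once $np_e$ exceeds a constant, and it always holds up to an additive constant. The restriction cannot be dropped: for one family of identical sources, the bound fails for prefix codes at $p_e=1/(100n)$.

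## I. INTRODUCTION

Mirror servers, content caches and neighboring sensors produce data with similar statistics at different locations. Their packets are short, so a universal code spends a noticeable share of each packet on describing those statistics. A relay may already have learned them from earlier traffic. The difficulty is that the sender of a new packet has not seen that traffic.

Beirami and Fekri [1] modeled this situation by two parametric sources whose unknown parameters differ by a Gaussian vector. Their main result, [1, Theorem 5], bounds the redundancy when only the decoder has memory. The bound is a main term plus a penalty that depends on the permissible error probability $p_e$.

In this paper, we prove that bound for the source families specified in Section III. For a fixed nondegenerate correlation, the argument has two cases. If $p_e$ is small, the penalty is large enough that a lossless code meets the bound. Otherwise, the encoder can afford to discard a fixed fraction of its inputs, which saves more bits than are needed. We also study shrinking and zero covariance. There the bound needs a restriction on $p_e$, and we determine its order for regular families.

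Section II describes the problem and earlier work, and Section III fixes the definitions and assumptions. Section IV states the results, Section V discusses them, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM SETUP AND RELATED WORK

A source $S_1$ with parameter $\theta$ has sent a sequence $y^m$ through a relay $M$, which stored it. A source $S_2$ with parameter $\phi$ must now convey $x^n$ to $M$. Its encoder knows $m$ and the correlation model, but not $y^m$, $\theta$ or $\phi$. Given the parameters, the two sequences are independent, so there is no letter-by-letter dependence of the kind used by Slepian and Wolf [4].

The bound is stated in [1] without proof. The closest argument that we know is the sketch for identical sources in [2, Sec. VI-C]. It replaces two maximum likelihood estimates by Gaussian vectors and computes the Jeffreys measure of a confidence ellipsoid. It then partitions the parameter space into such ellipsoids, approximates a chi-square quantile, and subtracts the saving from the Clarke–Barron redundancy [5]. The later paper [3] uses a different correlation model, and its analysis of decoder-only memory concerns strictly lossless codes. Our proof of the bound needs none of the steps of the sketch.

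The tools that we use are known. Two-part codes on a grid of spacing $n^{-1/2}$ go back to Rissanen [6], and were applied to network memory in [8]. Our analysis of the grid estimate follows the approach of Barron and Cover [7]. Koga and Yamamoto [9] and Kostina, Polyanskiy and Verdú [10] showed that allowing errors shortens a variable-length code in proportion to $p_e$. Sending a quantized value modulo an integer is the simplest coset code [11], [12]. Our lower bound views a bin of sequences as a channel code, as is customary in Slepian–Wolf theory [13], and applies Blichfeldt's packing bound [14].

## III. NOTATIONS AND DEFINITIONS

Let $\mathcal A$ be a finite alphabet with at least two letters, and let $\{\mu_\lambda:\lambda\in\Theta^d\}$, $\Theta^d\subset\mathbb R^d$, be a family of sources on $\mathcal A$. Write $\mathcal I(\lambda)$ for the Fisher information matrix and $H_n(\lambda)$ for the entropy of $n$ letters. Given $\theta$, the parameter $\phi$ is Gaussian with mean $\theta$ and covariance $\Gamma(\theta)$. We have $Y^m\sim\mu_\theta$ and $X^n\sim\mu_\phi$, and we put $\mathcal J=\Gamma\mathcal I$. Logarithms written $\log$ are binary, and $\|\cdot\|$ is the Euclidean norm.

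An encoder deterministically maps $x^n$ to a binary word of length $l(x^n)$. The decoder knows $y^m$ and reads bits until it decides to stop. It succeeds if it stops at the end of the word and outputs $x^n$. Thus, for each $y^m$, the correctly decoded sequences form a prefix code. The average minimax redundancy, denoted $\bar R^{p_e}_{\rm DUCompMD}(n,m,\Gamma)$ in [1], is

$$\bar R\triangleq\inf\ \sup_{\phi\in\Theta^d}\big[\mathbf E_\phi\, l(X^n)-H_n(\phi)\big],$$

where the infimum is over codes with error probability at most $p_e$ for every $\theta$. Upper bounds on $\bar R$ remain valid if the parameters are averaged over a prior. The main term and the penalty of [1] are

$$\hat R\triangleq\sup_\lambda\frac12\log\det\Big(\big(1+\tfrac nm\big)I_d+n\mathcal J(\lambda)\Big),\tag{1}$$

$$\mathcal F(d,p_e)\triangleq\frac d2\log\Big(1+\frac2d\ln\frac1{p_e}\Big).\tag{2}$$

Since [1] leaves its regularity conditions implicit, we state ours. Here $\delta>0$ and $K\ge1$ are constants.

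- **(R1)** The set $\Theta^d$ is bounded. For every letter $a$, every finite past $z$ (possibly empty) and all $\phi,\lambda$,
$$\mu_\lambda(a|z)\ge\delta,\qquad|\mu_\phi(a|z)-\mu_\lambda(a|z)|\le K\|\phi-\lambda\|.$$

The next two conditions are needed only for Theorem 2.

- **(R2)** For all $N,\phi,\lambda$, we have $\sum_{z\in\mathcal A^N}\sqrt{\mu_\phi(z)\mu_\lambda(z)}\le Ke^{-N\|\phi-\lambda\|^2/K}$.
- **(R3)** The set $\Theta^d$ is a convex body, and the Gaussian law of $\phi$ is conditioned to lie in it. The covariance is positive definite or identically zero. For some $\theta_0$, we have $\mathcal I(\theta_0)\succeq I_d/K$ and $\Gamma(\theta)\preceq K\Gamma(\theta_0)$ for all $\theta$.

**Fact 1** *Conditions (R1) and (R2) hold for stationary Markov sources of any order $r\ge0$ whose transition probabilities are at least $\delta$ and are a bi-Lipschitz function of a bounded parameter.*

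*Proof:* The stationary law is a smooth positive function of such transition probabilities, which gives (R1). For some context $u\in\mathcal A^r$ and a constant $c>0$,
$$\sum_a\sqrt{\mu_\phi(a|u)\mu_\lambda(a|u)}\le1-\tfrac18\sum_a\big(\mu_\phi(a|u)-\mu_\lambda(a|u)\big)^2\le1-c\|\phi-\lambda\|^2.$$
After any past, both sources emit $u$ with probability at least $\delta^r$. Each block of $r+1$ letters therefore multiplies the sum in (R2) by at most $1-c\delta^r\|\phi-\lambda\|^2$. ∎

## IV. MAIN RESULTS

### A. Fixed Correlation

In [1], $\mathcal J$ is assumed positive definite. We need this at only one point.

**Theorem 1** *Suppose that the family satisfies (R1), or consists of all memoryless sources on $\mathcal A$. Fix $\Gamma$ with $\mathcal J(\theta_0)$ nonsingular for some $\theta_0$. There is an $n_0$, depending on the family and on $\Gamma$, such that*

$$\bar R\le\hat R+\mathcal F(d,p_e)\tag{3}$$

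*for all $n\ge n_0$, $m\ge1$ and $0<p_e<1$. For all $n$, (3) holds with a remainder $O(1/n)$ that is uniform in $m$ and $p_e$.*

*Proof:* See Appendix A. ∎

This is [1, Theorem 5] for these families, with its remainder $O(1/m+1/n)$ removed for large $n$. The error probability may depend on $n$ in any way.

### B. Shrinking or Zero Covariance

*1) Upper bound:* The constants in the next result do not depend on the scale of $\Gamma$.

**Theorem 2** *Under (R1)–(R3), there are $C,c>0$, depending only on the family, $\delta$ and $K$, such that for all $n,m\ge1$ and $0<p_e<1$,*

$$\bar R\le\hat R+\mathcal F(d,p_e)+C-c\,np_e.\tag{4}$$

*In particular, (3) holds whenever $np_e\ge C/c$.*

*Proof:* See Appendix B. ∎

*2) Lower bound:* The constant $C$ cannot be removed in general.

**Theorem 3** *Let $d$ be even, $\Theta^d=[\frac14,\frac34]^d$ and $\Gamma=0$. Let $\mu_\theta$ be the memoryless source on $\{0,1\}^d$ whose coordinates are independent Bernoulli$(\theta_i)$ variables. Fix $a>1$ and let $n^{-a}\le p_e\le1/n$. As $n\to\infty$, uniformly in $m$,*

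$$\bar R\ge\mathcal F(d,p_e)+g_d-2d\,np_e-o(1),\qquad g_d\triangleq\log\frac{(d/e)^{d/2}}{(d/2+1)!}.\tag{5}$$

*Proof:* See Appendix C. ∎

## V. DISCUSSION ON THE RESULTS

### A. Fixed Correlation

The code behind Theorem 1 never consults $y^m$, and its error probability is at most $p_e$ for every $\phi$. The reason is that a fixed nonsingular $\mathcal J$ puts $\hat R$ above $\frac d2\log n-O(1)$, the cost of coding without memory. The threshold $n_0$ can be very large when $\Gamma$ is small. The benefit of memory is expressed by Theorem 2, whose constants stay bounded as $\Gamma$ is scaled down.

If the encoder may randomize, Theorem 1 extends to every family that has a lossless prefix code of redundancy $\frac d2\log n+O(1)$, as the families of [1] are taken to have. See the end of Appendix A.

### B. Example 1: Identical Parameters

The bound is also applied in [1], [2] to $\Gamma=0$, where $\hat R=\frac d2\log(1+n/m)$. Theorem 2 confirms it under (R1)–(R3) for $p_e\ge C/(cn)$.

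In this degenerate case, the bound is false for general $p_e(n)$. In Theorem 3, take $d=20$, $m=n^2$ and $p_e=1/(100n)$. The family satisfies (R1)–(R3), $\hat R\to0$, and $g_{20}>3.5$. Hence $\bar R$ exceeds the right side of (3) by more than three bits for large $n$. Since $g_d=d/2-O(\log d)$, the gap is not an effect of rounding codeword lengths. The sketch in [2] treats ellipsoids as if they tiled the parameter space, and $g_d$ accounts for the space that any packing leaves empty.

### C. Example 2: Covariance Proportional to the Inverse Fisher Information

Let $\Gamma=\mathcal I^{-1}/\alpha$, with $\mathcal I$ continuous and positive definite on a convex body $\Theta^d$. Then (R3) holds with $K$ independent of $\alpha$. Under (R1) and (R2),

$$\bar R\le\frac d2\log\Big(1+\frac nm+\frac n\alpha\Big)+\mathcal F(d,p_e)+C-c\,np_e,$$

even when $\alpha$ grows with $n$. For $m=\alpha=n$ and $p_e=n^{-2}$, the redundancy is at most $\frac d2\log\log n+O(1)$.

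## VI. CONCLUSION

For the stated families and a fixed nondegenerate correlation, the decoder-memory bound of [1] follows from a lossless code and the discarding of a few sequences. Under (R1)–(R3), it holds uniformly in the scale of the covariance when $p_e$ is at least a constant multiple of $1/n$, and this order cannot be improved in general. We have not determined the best additive constant for smaller $p_e$, and we have not treated the shared-memory results of [1].

## APPENDIX A: PROOF OF THEOREM 1

Assume (R1) first.

*A lossless code.* Cut $\mathbb R^d$ into the cubes $n^{-1/2}(j+[0,1)^d)$, $j\in\mathbb Z^d$. Choose one point of $\Theta^d$ in each cube that meets it. This gives a set $\Lambda_n$ of $O(n^{d/2})$ points. Let $\hat\lambda(x^n)$ maximize $\mu_\lambda(x^n)$ over $\Lambda_n$. The encoder sends the index of $\hat\lambda$, followed by the Shannon codeword of $x^n$ under $\mu_{\hat\lambda}$, of length $\lceil-\log\mu_{\hat\lambda}(x^n)\rceil$.

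Let $\phi^*$ be the chosen point in the cube of $\phi$, and put $B=|\mathcal A|K^2d/\delta$. For every past $z$,

$$\sum_a\frac{\mu_\phi(a|z)^2}{\mu_{\phi^*}(a|z)}=1+\sum_a\frac{(\mu_\phi(a|z)-\mu_{\phi^*}(a|z))^2}{\mu_{\phi^*}(a|z)}\le1+\frac Bn.$$

Summing out the letters from last to first gives

$$\sum_{x^n}\frac{\mu_\phi(x^n)^2}{\mu_{\phi^*}(x^n)}\le e^B.\tag{6}$$

Since $\mu_{\hat\lambda}(x^n)\ge\mu_{\phi^*}(x^n)$, Jensen's inequality yields

$$\mathbf E_\phi\big[-\log\mu_{\hat\lambda}(X^n)\big]\le H_n(\phi)+B\log e.\tag{7}$$

The redundancy is thus at most $\frac d2\log n+O(1)$. The eigenvalues of $\mathcal J(\theta_0)$ are positive, so

$$\hat R\ge\frac d2\log n+\frac12\log\det\mathcal J(\theta_0).\tag{8}$$

Hence the redundancy is at most $\hat R+C_0$, with $C_0>0$ independent of $n$, $m$ and $p_e$. Choose $p_0\in(0,1)$ with $\mathcal F(d,p_0)\ge C_0$.

*Case 1: $p_e\le p_0$.* The lossless code already satisfies (3).

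*Case 2: $p_e>p_0$.* Fix a word $w\in\mathcal A^k$, where $(1-\delta)^k\le p_0$. If $x^n$ begins with $w$, send the single bit 0. Otherwise, send 1 followed by the lossless codeword. The error probability is at most $\mu_\phi(w)$, and $\delta^k\le\mu_\phi(w)\le p_0$. Every Shannon codeword has at least $hn$ bits, where $h=-\log(1-\delta)>0$. The redundancy is therefore at most

$$\hat R+C_0+1-\delta^khn,$$

which is below $\hat R$ for $n\ge n_0$.

For $n<n_0$, the lossless code exceeds (3) by at most $C_0\le C_0n_0/n$. This proves the theorem under (R1).

*All memoryless sources.* Here $d=|\mathcal A|-1$. As the lossless code, take that of Krichevsky and Trofimov [15]. Its lengths depend only on the type of $x^n$, and its redundancy is at most $\frac d2\log n+O(1)$ uniformly over the simplex. Only Case 2 changes.

Discard $\lfloor p_0|T|\rfloor$ sequences from each type class $T$. Since $\mu_\phi$ is constant on classes, the error probability is at most $p_0$. A two-bit flag tells whether $x^n$ is discarded, constant, or neither. It is followed by nothing, the repeated letter, or the lossless codeword, respectively. A class of nonconstant sequences has $|T|\ge n$, so for $n\ge1/p_0$ at least a fraction $p_0/2$ of it is discarded. The expected length is at most

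$$\big(1-\tfrac{p_0}2\big)\big(H_n(\phi)+\tfrac d2\log n\big)+O(1).\tag{9}$$

By (8), this is below $H_n(\phi)+\hat R$ for large $n$, uniformly in $\phi$. ∎

A randomized encoder obtains (9) from any lossless prefix code of redundancy $\frac d2\log n+O(1)$ by discarding its input with probability $p_0/2$. This gives the extension stated in Section V-A.

## APPENDIX B: PROOF OF THEOREM 2

We keep the two-part code, but send the index of $\hat\lambda$ only modulo an integer in each coordinate. The letter $C$ denotes constants, not always the same, with the dependence allowed in the theorem. Rotate the coordinates so that $\Gamma(\theta_0)=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$, and define $\Lambda_N$ and $\hat\lambda$ for each length $N$ as in Appendix A.

**Lemma 1** *If $Z^N\sim\mu_\phi$, then $\mathbf P(\sqrt N\|\hat\lambda(Z^N)-\phi\|>t)\le Ce^{-t^2/C}$ for all $t\ge0$.*

*Proof:* On the event $D=\{\hat\lambda=\lambda\}$, we have $\mu_{\phi^*}\le\sqrt{\mu_{\phi^*}\mu_\lambda}$. By Cauchy–Schwarz, (6) and (R2),
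$$\mu_\phi(D)^2\le e^B\mu_{\phi^*}(D)\le e^BKe^{-N\|\lambda-\phi^*\|^2/K}.$$
The points $\sqrt N\lambda$, $\lambda\in\Lambda_N$, lie in distinct unit cubes. Therefore
$$\mathbf E\,e^{N\|\hat\lambda-\phi^*\|^2/(4K)}\le C\sum_{\lambda\in\Lambda_N}e^{-N\|\lambda-\phi^*\|^2/(4K)}\le C.$$
Apply Markov's inequality and $\sqrt N\|\phi^*-\phi\|\le\sqrt d$. ∎

Write $\phi=\theta+\Gamma(\theta)^{1/2}W$, where $W$ is a standard Gaussian vector conditioned on $\phi\in\Theta^d$. By convexity, the conditioning only truncates $\|W\|$ from above along each ray. Hence $\mathbf P(\|W\|>t)\le Ce^{-t^2/C}$. Also, $|\phi_i-\theta_i|\le\sqrt{K\gamma_i}\,\|W\|$ by (R3).

Take $t^2=C_1(1+\frac2d\ln\frac1{p_e})$ with $C_1\ge1$ a sufficiently large constant. With probability at least $1-p_e/2$, the three quantities

$$\sqrt n\|\hat\lambda(X^n)-\phi\|,\qquad\|W\|,\qquad\sqrt m\|\hat\lambda(Y^m)-\theta\|$$

are all at most $t$. Put

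$$\sigma_i=\sqrt{1+n/m+n\gamma_i},\qquad M_i=\lceil9\sqrt K\,t\sigma_i\rceil.$$

The encoder computes the cube index $j=\lfloor\sqrt n\,\hat\lambda(x^n)\rfloor\in\mathbb Z^d$. It sends the residues $j_i\bmod M_i$ in a fixed-length header, followed by the Shannon codeword under $\mu_{\hat\lambda(x^n)}$. The decoder computes $v=\sqrt n\,\hat\lambda(y^m)$ and takes the integer nearest to $v_i$ in the $i$th residue class. On the event above,

$$|j_i-v_i|\le1+t+t\sqrt{Kn\gamma_i}+t\sqrt{n/m}\le4\sqrt K\,t\sigma_i<M_i/2.$$

The decoder then recovers $j$, hence $\hat\lambda(x^n)$, and hence $x^n$.

We have $d\log t=\mathcal F(d,p_e)+\frac d2\log C_1$. With $\Gamma_0=\Gamma(\theta_0)$, (R3) gives

$$2^{2\hat R}\ge\det\Big(\big(1+\tfrac nm\big)I_d+n\Gamma_0^{1/2}\mathcal I(\theta_0)\Gamma_0^{1/2}\Big)\ge K^{-d}\prod_i\sigma_i^2.$$

The header thus has at most $\hat R+\mathcal F(d,p_e)+C$ bits. By (7), the redundancy obeys a bound of the same form. It remains to spend the other half of the permissible error.

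**Lemma 2** *There are constants $n_1,b$ such that, if $np_e\ge n_1$, some $E\subset\mathcal A^n$ satisfies $p_e/(6b^2)\le\mu_\phi(E)\le p_e/2$ for all $\phi$.*

*Proof:* The grid $\Lambda_{n^2}$ has spacing $1/n$ and $O(n^d)$ points. By (R1), each $\mu_\phi$ is within a factor $b=e^{K\sqrt d/\delta}$ of some $\mu_\lambda$, $\lambda\in\Lambda_{n^2}$, on all of $\mathcal A^n$. Put each sequence in $E$ independently with probability $q=p_e/(3b)$. Since $\sum_{x^n}\mu_\lambda(x^n)^2\le2^{-hn}$, Hoeffding's inequality gives
$$\mathbf P\big(|\mu_\lambda(E)-q|>q/2\big)\le2\exp(-q^22^{hn-1}).$$
For $n_1\ge1$, we have $n\ge n_1$ and $q\ge1/(3bn)$. So if $n_1$ is large, the sum of these probabilities over the grid is below one. Some $E$ therefore has $q/2\le\mu_\lambda(E)\le3q/2$ at every grid point. ∎

If $np_e\ge n_1$, add a flag bit and discard the sequences in $E$. The total error probability is at most $p_e$. Discarding saves at least $hn\,\mu_\phi(E)\ge c\,np_e$ bits on average, with $c=h/(6b^2)$. If $np_e<n_1$, discard nothing and increase $C$ by $cn_1$. This proves (4). ∎

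## APPENDIX C: PROOF OF THEOREM 3

Fix a code with error probability at most $p_e$. Let $L=\ln(1/p_e)$ and $\epsilon=p_e\ln^2n$. Draw $\theta$ uniformly from the cube $Q$ of side $s=n^{-1/3}$ centered at $(\frac12,\dots,\frac12)$. Write $x$ for $x^n$, $\tau(x)$ for its empirical mean vector, and $e(x)$ for the error probability given $X^n=x$.

*Posterior densities.* For $u,v$ within $s$ of $\frac12$, the binary divergence in nats is $2(u-v)^2+O(s^4)$. Since $ns^4\to0$, the posterior density of $\theta$ satisfies

$$f(\theta|x)\ge(1-o(1))(2n/\pi)^{d/2}e^{-2n\|\theta-\tau(x)\|^2}\tag{10}$$

uniformly for $\theta,\tau(x)\in Q$.

*Clashing sequences.* Say that $x\ne x'$ *clash* if the codeword of one is a prefix of, or equal to, that of the other. For each $y^m$, at most one of them is decoded correctly. Since $X^n$ and $Y^m$ are independent given $\theta$, it follows that

$$e(x)+e(x')\ge\int_Q\min\{f(\theta|x),f(\theta|x')\}\,d\theta.\tag{11}$$

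The integral equals 1 if $\tau(x)=\tau(x')$.

Suppose next that $\tau(x),\tau(x')\in Q$ are at distance at most $2\rho$. For large $n$, at least one orthant of the ball of radius $n^{-1/2}$ about their midpoint lies in $Q$. By (10), the integral is at least $\beta e^{-2(\sqrt n\rho+1)^2}$, where $\beta>0$ depends only on $d$. Choose $\rho>0$ to make this equal to $3\epsilon$. Then $\rho^2=(1+o(1))L/(2n)$, and $\rho=o(s)$.

*Three classes.* Let

$$G_1=\{x:\tau(x)\in Q,\ e(x)\le\epsilon\},\qquad G_3=\{x:e(x)\ge\tfrac12\},$$

and let $G_2$ contain the remaining sequences. Markov's inequality gives $\mathbf P(G_3)\le2p_e$ and $\mathbf P(e(X^n)>\epsilon)\le1/\ln^2n$. Except with probability $O(n^{-1/12})$, the point $\theta$ is at least $n^{-5/12}$ from the boundary of $Q$. Chebyshev's inequality then gives $\mathbf P(\tau(X^n)\notin Q)=O(n^{-1/12})$. Hence $\mathbf P(G_2)=o(1/\log n)$.

Let $N_i\ge1$ bound the size of every pairwise clashing subset of $G_i$. The members of $G_i$ whose codewords are prefixes of a uniformly random infinite binary string clash pairwise. Taking the expectation of their number gives

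$$\sum_{x\in G_i}2^{-l(x)}\le N_i.\tag{12}$$

We may take $N_3=2^{dn}$. By (11), clashing members of $G_2$ have distinct means, so we may take $N_2=(n+1)^d$. Clashing members of $G_1$ have means more than $2\rho$ apart, and so give disjoint balls of radius $\rho$ in a cube of side $s+2\rho$.

Blichfeldt's theorem [14] states that every packing of equal balls in $\mathbb R^d$ has density at most $(1+d/2)2^{-d/2}$. Repeat our cube periodically, and recall that the unit ball has volume $\pi^{d/2}/(d/2)!$. We may then take $N_1=(d/2+1)!\,(s+2\rho)^d/(2\pi\rho^2)^{d/2}$, so that

$$\log N_1=d\log s+\frac d2\log\frac n{\pi L}+\log\big((d/2+1)!\big)+o(1).\tag{13}$$

*Redundancy.* The class of $X^n$ has entropy $o(1)$. Gibbs' inequality within each class and (12) give

$$H(X^n)-\mathbf E\,l(X^n)\le\sum_i\mathbf P(G_i)\log N_i+o(1)\le\log N_1+2d\,np_e+o(1).\tag{14}$$

Each coordinate of $\theta-\tau(X^n)$ has second moment at most $1/(4n)$. The Gaussian maximum entropy bound therefore gives

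$$I(\theta;X^n)\ge d\log s+\frac d2\log\frac{2n}{\pi e}.\tag{15}$$

The worst-case redundancy is at least its average over $Q$, which equals $I(\theta;X^n)-H(X^n)+\mathbf E\,l(X^n)$. By (13)–(15),

$$\bar R\ge\frac d2\log\frac{2L}e-\log\big((d/2+1)!\big)-2d\,np_e-o(1).$$

None of the error terms depends on $m$ or on the code. Since $\mathcal F(d,p_e)=\frac d2\log(2L/d)+o(1)$, this is (5). ∎

## REFERENCES

[1] A. Beirami and F. Fekri, "Network compression: Memory-assisted universal coding of sources with correlated parameters," arXiv:1210.2144, 2012.

[2] A. Beirami and F. Fekri, "On lossless universal compression of distributed identical sources," in *Proc. IEEE ISIT*, 2012, pp. 561–565; arXiv:1206.4245.

[3] A. Beirami and F. Fekri, "Universal compression with side information from a correlated source," arXiv:1901.03625, 2019.

[4] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

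[5] B. Clarke and A. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inf. Theory*, vol. 36, no. 3, 1990.

[6] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, no. 4, 1984.

[7] A. Barron and T. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, no. 4, 1991.

[8] A. Beirami, M. Sardari, and F. Fekri, "Wireless network compression via memory-enabled overhearing helpers," *IEEE Trans. Wireless Commun.*, vol. 15, no. 1, 2016.

[9] H. Koga and H. Yamamoto, "Asymptotic properties on codeword lengths of an optimal FV code for general sources," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[10] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, vol. 61, no. 8, 2015; arXiv:1402.0608.

[11] S. Pradhan and K. Ramchandran, "Distributed source coding using syndromes (DISCUS): Design and construction," *IEEE Trans. Inf. Theory*, vol. 49, no. 3, 2003.

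[12] P. Mayekar, S. Jha, A. T. Suresh, and H. Tyagi, "Wyner-Ziv estimators for distributed mean estimation with side information and optimization," arXiv:2011.12160.

[13] J. Chen, D.-K. He, A. Jagmohan, and L. A. Lastras-Montaño, "On the reliability function of variable-rate Slepian-Wolf coding," arXiv:1505.01137, 2015.

[14] H. F. Blichfeldt, "The minimum value of quadratic forms, and the closest packing of spheres," *Math. Ann.*, vol. 101, pp. 605–608, 1929.

[15] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, no. 2, 1981.
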